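\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\QEDA}{\hfill\ensuremath{\blacksquare}}
\newcommand{\tr}[1]{\xrightarrow{#1}}
\newcommand{\keep}{\mathsf{keep}}
\newcommand{\erase}{\mathsf{erase}}
\newcommand{\Lsafe}{L_{\mathit{safe}}}
\newcommand{\zero}{\mathtt{0}}
\newcommand{\one}{\mathtt{1}}

\title{Complete Compositional Synthesis of Edit Functions for Opacity
Enforcement and Its Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a sound and complete compositional method to synthesize edit
functions that enforce current-state opacity in modular discrete event systems.
The setting is that of Mohajerani, Ji and Lafortune, whose method is sound but
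may miss every solution. Shared events are observable, a global state is secret
if one of its local states is, the intruder does not know the edit function,
and at most $k$ consecutive erasures are allowed. We abstract the local
observers by their \emph{modes}, the classes of states mutually reachable by
local events, and obtain a supervisor that admits exactly the valid edit
functions. It is computed in time polynomial in the total size of the local
observers when $k$, the number of shared events and the number of modes along a
path are fixed. For deterministic components and fixed $k$, we show that
deciding whether a valid edit function exists is EXPTIME-complete, both for
components of bounded size and for two shared events. With at most one shared
event it is in PSPACE. If insertions do not reset the erasure count, it is
PSPACE-complete with one shared event, and for $k\ge1$ even with none.
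\end{abstract}

\section{INTRODUCTION}

A system is opaque if an intruder who knows its model and watches its output
can never be sure that a secret has occurred~\cite{bryans}. This paper concerns
current-state opacity~\cite{saboori}, where the secret is a set of states. A
recent overview of the area is~\cite{yin}.

One way to enforce opacity is to alter the output. Insertion
functions~\cite{wu14} add fictitious events, and edit functions~\cite{wu18} may
also erase genuine ones. The All Edit Structure (AES) of~\cite{ji} collects the
admissible edit functions of a monolithic system. Later work treats extended
insertions~\cite{li}, joint synthesis with a supervisor~\cite{tai} and
incomparable observations~\cite{duan}. For modular systems, opacity
verification is PSPACE-complete when shared events are
observable~\cite{masopust}.

The closest work is that of Mohajerani, Ji and Lafortune~\cite{mjl}. Their
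Algorithm CA-AES builds one game per component and combines the games by
modular supervisory control. Their main theorem~\cite[Thm.~8]{mjl} states that
the resulting edit functions are correct. The converse fails, and they describe
this loss as a tradeoff for lower cost~\cite[Remark~4]{mjl}. They note that the
lost decisions can be restored in the explicit product~\cite[Remark~3]{mjl},
which a compositional method is meant to avoid. No polynomial bound is proved
for CA-AES.

In this work, we show that completeness need not be given up. We treat the
\emph{weak} constraint used in~\cite{mjl}, where an insertion resets the count
of consecutive erasures, and the \emph{strict} constraint, where it does not.
In the setting of Section~\ref{sec:pre} we prove the following.
\begin{enumerate}
\item A compositional algorithm computes a supervisor that admits all valid
edit functions and no others (Theorem~\ref{thm:main}).
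\item The algorithm is polynomial in the total size of the local observers when
the erasure bound $k$, the number of shared events and the \emph{mode height}
are fixed (Theorem~\ref{thm:poly}). The number and the size of the components
are unrestricted.
\item The bound on shared events cannot be dropped, nor, once two shared events
are allowed, the bound on mode height (Theorem~\ref{thm:exp}). For
deterministic components and the strict constraint, Theorem~\ref{thm:pspace}
settles the cases of fewer shared events, giving Table~\ref{tab}. In
particular, for $k\ge1$ the erasure count alone makes independent components
PSPACE-hard.
\end{enumerate}

\begin{table}[t]
\caption{Existence of a valid edit function for deterministic components and
the strict constraint with fixed $k$. Entries other than P are completeness
results. The starred entry needs a large enough constant bound.}\label{tab}
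\centering
\begin{tabular}{|c|c|c|c|}
\hline
Shared & Bounded & \multicolumn{2}{c|}{Arbitrary mode height}\\
events & mode height & $k=0$ & $k\ge1$\\ \hline
none & P & P & PSPACE\\
one & P & PSPACE & PSPACE\\
fixed, $\ge2$ & P & EXPTIME & EXPTIME\\
unbounded & EXPTIME$^*$ & EXPTIME & EXPTIME\\ \hline
\end{tabular}
\end{table}

Several ingredients are known. Games on strongly connected components are used
for streaming repair of languages in~\cite{bpr}. Stepwise composition, hiding
and minimization are standard~\cite{milner,mmf}, as is counting equivalent
processes~\cite{german}. Encodings of alternating machines by products of
automata appear in~\cite{ls,mw}, and encodings of truth values by residues
in~\cite{sm}. To our knowledge, the exact mode abstraction under an erasure
constraint, the polynomial bound and the classification are new.

Section~\ref{sec:pre} fixes the model and Section~\ref{sec:method} outlines the
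algorithm. Section~\ref{sec:abs} proves that its operations are exact.
Section~\ref{sec:sup} derives the supervisor and the polynomial bound.
Section~\ref{sec:limits} gives the classification, and
Section~\ref{sec:concl} concludes.

\section{MODELING FORMALISM AND BACKGROUND}\label{sec:pre}

\subsection{Automata and their Composition}

A modular system consists of nondeterministic automata $G_1,\dots,G_n$. The
automaton $G_i$ has states $Q_i$, secret states $Q_i^S$, observable events
$\Sigma_i$ and an unobservable event $\tau$. In the composition
$G=G_1\|\cdots\|G_n$, an event $\sigma\in\Sigma=\bigcup_i\Sigma_i$ is executed
jointly by its \emph{owners}, the components with $\sigma\in\Sigma_i$. The
event $\tau$ is never synchronized. An event is \emph{local} if it has one
owner and \emph{shared} otherwise, and $g$ is the number of shared events. A
state of $G$ is secret if at least one of its coordinates is.

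Deterministic automata have no $\tau$ transitions. We write $x\leadsto x'$ if
there is a path, possibly empty, from $x$ to $x'$. Bisimulation means strong
bisimulation respecting marked states. It is preserved by composition and
relabeling~\cite{milner}, and the coarsest one is computable in polynomial
time.

\subsection{Supervisory Control}

In the plants considered here, transitions out of marked states are
uncontrollable and all others are controllable. A \emph{response} is a path
from an unmarked state that ends at the first marked state it meets. A set $V$
of states is \emph{closed} if
\begin{enumerate}
\item[(C1)] all successors of a marked state of $V$ are in $V$, and
\item[(C2)] each unmarked state of $V$ has a response ending in $V$.
\end{enumerate}
Unions of closed sets are closed, so there is a largest one, the \emph{winning
set}. By maximality it contains every state of a response that ends in it. It
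is thus the state set of the supremal controllable and nonblocking
subautomaton~\cite{cl}, and it is computable in polynomial time. Bisimilar
states are both winning or both not winning.

\subsection{Opacity and Edit Functions}

Let $L\subseteq\Sigma^*$ be the observable language of $G$. The \emph{estimate}
after $s\in L$ is the set of states reachable with observation $s$. The safe
language $\Lsafe$ consists of the $s\in L$ such that the estimate after each
prefix of $s$ contains a non-secret state.

Let $O_i$ and $D_i$ be deterministic automata generating the observable and the
safe language of $G_i$. They may be the observer and the desired observer of
$G_i$, before or after the abstractions of~\cite{mjl}. We assume that the local
safe languages are nonempty, since otherwise there is no solution. Each
estimate of $G$ is a product of local estimates, and it contains a non-secret
state exactly when all its factors do. Hence $O=\|_iO_i$ generates $L$ and
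$D=\|_iD_i$ generates $\Lsafe$, as in~\cite[Lemmas~1 and~2]{mjl}.

\begin{definition}
An \emph{edit function} $f$ assigns to each $s\sigma\in L$, with
$\sigma\in\Sigma$, a string to insert and a decision $\keep$ or $\erase$. It
outputs the inserted string, followed by $\sigma$ if the decision is $\keep$.
Its \emph{run} on a string of $L$ lists, for each event $\sigma$ in turn, the
symbol $\sigma^?$, a symbol $\gamma^+$ for each inserted event $\gamma$, and
the decision.
\end{definition}

\begin{definition}
The \emph{strict} constraint with bound $k\ge0$ forbids a run to contain $k+1$
erasures with no $\keep$ between them. The \emph{weak} constraint with bound
$k\ge1$ forbids $k+1$ erasures with no $\keep$ and no insertion between them.
An edit function is \emph{valid} if it meets the given constraint and its total
output on every $s\in L$ is in $\Lsafe$.
\end{definition}

The last condition is the private safety of~\cite{mjl}, and the weak constraint
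is the one expressed by the specification automaton there. The case $k=0$ gives
insertion functions.

The following plant $P$ plays the role of the monolithic AES before pruning.
Our algorithm never builds it. Its states are $(x,y,e,c)$, where $x$ is a state
of $O$, $y$ is a state of $D$, $e\in\Sigma\cup\{\bot\}$ is the pending event
and $0\le c\le k$ is the erasure count. A state is marked if $e=\bot$. The
initial state is $p^0=(x^0,y^0,\bot,0)$. Put $c^+=c$ for the strict and $c^+=0$
for the weak constraint. For $e\ne\bot$, the transitions are
\begin{align*}
(x,y,\bot,c)&\tr{\sigma^?}(x',y,\sigma,c) &&\text{if }x\tr{\sigma}x',\\
(x,y,e,c)&\tr{\sigma^+}(x,y',e,c^+) &&\text{if }y\tr{\sigma}y',\\
(x,y,e,c)&\tr{\keep}(x,y',\bot,0) &&\text{if }y\tr{e}y',\\
(x,y,e,c)&\tr{\erase}(x,y,\bot,c+1) &&\text{if }c<k.
\end{align*}
Let $W$ be the winning set of $P$.

\begin{lemma}\label{lem:mono}
An edit function is valid if and only if all its runs label paths from $p^0$
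inside $W$. The label of every such path is a prefix of a run of a valid edit
function.
\end{lemma}

\emph{Proof:} By construction, $f$ is valid exactly when its runs label paths
of $P$ from $p^0$. In that case the states they visit form a closed set, so
they lie in $W$. Given a path from $p^0$ inside $W$, extend it inside $W$ to a
marked state. Let $f$ follow this path on the corresponding input, and use any
response ending in $W$ elsewhere. By (C1) and (C2), $f$ is defined on all of
$L$ and is valid. \QEDA

\section{COMPOSITIONAL MODE-BASED METHODOLOGY}\label{sec:method}

The next example shows how much CA-AES can lose.

\begin{example}\label{ex:loss}
Let $G_1$ have initial state $0$, secret state $2$ and transitions $0\tr{b}1$,
$1\tr{a}1$, $0\tr{a}2$, $2\tr{a}2$. Let $G_2$ have alphabet $\{b\}$ and one
non-secret state with a self-loop. Inserting $b$ before an initial $a$ enforces
opacity with no erasure. In~\cite[Def.~24]{mjl}, the event that inserts $b$
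while $a$ is pending belongs to the alphabet of the second transformed
automaton but labels none of its transitions. So all of $a^{k+1}$ must be
erased, and CA-AES finds no solution for any $k$.
\end{example}

This defect is removed by letting every component take part in insertions,
whether or not it owns the pending event. The harder task is to keep the
composition small without losing solutions. We use the following notion.

\begin{definition}
A \emph{mode} of $O_i$ or $D_i$ is a class of states that are mutually
reachable by local events. The mode of $x$ is $[x]$. The \emph{mode height}
$\mu$ is the largest number of distinct modes visited by a single path of one
of these automata.
\end{definition}

For a tuple $x$, we write $[x]$ for the product of the modes of its
coordinates. Local events need no partner, so the tuples in $[x]$ are mutually
reachable in the composition.

Algorithm MA-AES (Mode Abstraction-AES) takes any binary tree with leaves
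$1,\dots,n$ and proceeds as follows.
\begin{enumerate}
\item At leaf $i$, build the edit module $T_i$ of Definition~\ref{def:module}.
\item At an inner node, compose the automata of the two children, retaining all
pairs of states.
\item At each node $\nu$, hide the events whose owners are all below $\nu$.
Take the quotient $H_\nu$ by the coarsest bisimulation and store the quotient
map.
\item Compose the automaton at the root with a coordinator $K$, and compute the
winning set $\tilde W$ of the result $\tilde P$.
\end{enumerate}
Hiding $\sigma$ replaces $\sigma^?$ by $*^?$ and $\sigma^+$ by $*^+$. These two
labels are not synchronized between modules, but they are synchronized with
$K$. The stored automata, maps and winning set form the \emph{Modular Edit
Structure}.

\section{ABSTRACTION AND SYNCHRONIZATION OPERATIONS}\label{sec:abs}

\subsection{Monotonicity of the Winning Set}

\begin{lemma}\label{lem:mon}
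The set $W$ has the following properties.
\begin{enumerate}
\item[(a)] If $(x,y',e,c')\in W$, $y\leadsto y'$ and $c\le c'$, then
$(x,y,e,c)\in W$.
\item[(b)] If $(x,y,\bot,0)\in W$ and $x\leadsto x'$, then
$(x',y,\bot,0)\in W$.
\item[(c)] Under the weak constraint, if an infinite path starts at $x$, then
$(x,y,e,c)\in W$ exactly when an infinite path starts at $y$.
\item[(d)] Under the weak constraint, whether $(x,y,e,c)\in W$ depends on $x$
only through $[x]$.
\end{enumerate}
\end{lemma}

\emph{Proof:} (a) The states $(x,y,e,c)$ so obtained form a closed set.
Condition (C1) is inherited from $W$. For (C2), insert a string leading from
$y$ to $y'$ and then copy a response from $(x,y',e,c')$ ending in $W$. The
count never exceeds the count in the copied response.

(b) Let the system follow a path from $x$ to $x'$, and respond inside $W$. This
gives $(x',y',\bot,c')\in W$ with $y\leadsto y'$. Apply (a).

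(c) The states in which $y$ starts an infinite path form a closed set: insert
the first event of that path and erase, which is allowed since $k\ge1$.
Conversely, follow an infinite path from $x$ and respond inside $W$. One of
every $k+1$ successive responses outputs an event, so the outputs trace an
infinite path from $y$.

(d) Two distinct tuples in $[x]$ lie on a cycle, so (c) applies to both. \QEDA

\begin{remark}
By (c), if $L$ is infinite, the weak constraint can be met exactly when
$\Lsafe$ is infinite. The edit function may then erase every genuine event.
This is our reason for also treating the strict constraint.
\end{remark}

\subsection{Mode Abstraction}

By Lemma~\ref{lem:mon}(a), the intruder's estimate $y$ matters only through
$[y]$. Under the strict constraint, the true estimate $x$ may matter exactly
during a sequence of erasures, but (b) allows it to be forgotten at the next
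$\keep$. Accordingly, put $\langle x\rangle=\{x\}$ for the strict and
$\langle x\rangle=[x]$ for the weak constraint. For modes of $D_i$, write
$\eta\tr{\sigma}\eta'$ if some state of $\eta$ has a $\sigma$-transition into
$\eta'$.

\begin{definition}\label{def:module}
Under the strict constraint, the \emph{edit module} $T_i$ has states
$(\xi,\eta,e,c)$. Here $\xi$ is a singleton or a mode of $O_i$, $\eta$ is a
mode of $D_i$, $e\in\Sigma_i\cup\{\bot\}$ and $0\le c\le k$. All states are
marked. The alphabet consists of $\keep$, $\erase$, and $\sigma^?,\sigma^+$ for
$\sigma\in\Sigma_i$. The transitions are
\begin{enumerate}
\item $(\xi,\eta,\bot,c)\tr{\sigma^?}(\langle x'\rangle,\eta,\sigma,c)$ if
$x\tr{\sigma}x'$ for some $x\in\xi$;
\item $(\xi,\eta,e,c)\tr{\sigma^+}(\xi,\eta',e,c)$ if $\eta\tr{\sigma}\eta'$;
\item $(\xi,\eta,e,c)\tr{\keep}([\xi],\eta',\bot,0)$ if $\eta\tr{e}\eta'$, or
if $e=\bot$ and $\eta'=\eta$, where $[\xi]$ is the mode containing $\xi$;
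\item $(\xi,\eta,e,c)\tr{\erase}(\xi,\eta,\bot,c+1)$ if $c<k$.
\end{enumerate}
Under the weak constraint, $\xi$ is always a mode, and the field $c$ and the
condition on it are omitted.
\end{definition}

The coordinator $K$ has marked states $(\mathsf{wait},c)$ and unmarked states
$(\mathsf{edit},c)$, for $0\le c\le k$. The label $*^?$ leads from
$(\mathsf{wait},c)$ to $(\mathsf{edit},c)$. From $(\mathsf{edit},c)$, the label
$*^+$ leads to $(\mathsf{edit},c^+)$, $\keep$ leads to $(\mathsf{wait},0)$, and
$\erase$ leads to $(\mathsf{wait},c+1)$ if $c<k$.

Let $\hat P$ be obtained from $\|_iT_i$ by hiding all events of $\Sigma$ and
composing with $K$. Let $\hat W$ be its winning set. A state of $\hat P$ is
\emph{consistent} if all its counts agree and one of the following holds:
\begin{itemize}
\item $K$ waits and no module has a pending event;
\item $K$ edits, the owners of some event $e$ have $e$ pending, and the other
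modules have no pending event.
\end{itemize}
Successors of consistent states are consistent. We write a consistent state as
$(\xi,\eta,e,c)$, with $\xi=\prod_i\xi_i$ and $\eta=\prod_i\eta_i$. It
\emph{covers} the states $(x,y,e,c')$ of $P$ with $x\in\xi$, $y\in\eta$ and
$c'\le c$. Finally, put $\alpha(x,y,e,c)=(\langle x\rangle,[y],e,c)$.

\begin{proposition}\label{prop:mode}
A consistent state is in $\hat W$ if and only if all the states it covers are
in $W$. In particular, $p\in W$ if and only if $\alpha(p)\in\hat W$.
\end{proposition}

\emph{Proof:} $(\Rightarrow)$ We show that the states covered by consistent
states of $\hat W$ form a closed set. Let $q\in\hat W$ cover $p$. If $p$ is
marked, rule 1 matches each transition of $p$ by a transition of $q$ whose
target covers the target of the former. This gives (C1).

If $p$ is unmarked, take a response from $q$ ending in $\hat W$ and realize it
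in $P$ step by step. Suppose a step inserts or keeps $\sigma$. In each owner of
$\sigma$ it is witnessed by a $\sigma$-transition from some state of the
current mode of $D_i$. Insert local events leading to those states, then insert
or keep $\sigma$. An erasure is copied. Additional insertions do not raise the
count, so each step is enabled and preserves covering. This gives (C2).

$(\Leftarrow)$ Let $V$ be the set of consistent states that cover only states
of $W$. We show that $V$ is closed. Let $q=(\xi,\eta,e,c)\in V$.

Suppose $q$ is marked and has a successor $q'=(\xi',\eta,\sigma,c)$. Under the
strict constraint, every $x'\in\xi'$ is the $\sigma$-successor of some
$x\in\xi$, so $q'\in V$. Under the weak constraint this holds for at least one
$x'\in\xi'$, and Lemma~\ref{lem:mon}(d) covers the others.

Suppose $q$ is unmarked, and fix $y\in\eta$. For each $x\in\xi$ choose a
response from $(x,y,e,c)$ ending in $W$. Replacing the states of $D$ by their
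modes turns it into a response from $q$ with the same counts. Under the weak
constraint, that response ends in $V$ by (a) and (d). Under the strict
constraint there are two cases.
\begin{itemize}
\item For some $x$, the chosen response ends with $\keep$, in a state
$(x,y',\bot,0)$. The response from $q$ then ends in $([x],[y'],\bot,0)$, which
is in $V$ by (a) and (b).
\item For every $x$, it ends with $\erase$. Then $c<k$, and (a) gives
$(x,y,\bot,c+1)\in W$ for every $x\in\xi$. An immediate erasure leads from $q$
to $(\xi,\eta,\bot,c+1)$, which is in $V$ by (a).
\end{itemize}

For the last claim, $\alpha(p)$ covers $p$. If $p\in W$, then all states
covered by $\alpha(p)$ are in $W$ by (a) and (d). \QEDA

\subsection{Composition of Edit Modules}

For a node $\nu$, let $T_\nu$ be the composition of the modules below $\nu$,
with the events hidden whose owners are all below $\nu$. Applying the stored
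maps from the leaves upward defines a map $\psi_\nu$ from the states of $T_\nu$
onto those of $H_\nu$. We write $\psi$ for the map at the root, extended by the
identity on $K$.

\begin{proposition}\label{prop:tree}
The map $\psi_\nu$ sends each state to a bisimilar one, and $H_\nu$ has one
state for each bisimilarity class of $T_\nu$. Moreover, $q\in\hat W$ if and
only if $\psi(q)\in\tilde W$.
\end{proposition}

\emph{Proof:} An event hidden at $\nu$ belongs to no module outside $\nu$, so
hiding it commutes with all later compositions. Composition, hiding and
quotienting preserve bisimilarity, and the first claim follows by induction on
the tree. Distinct states of $H_\nu$ are not bisimilar, which gives the second.
Finally, $q$ and $\psi(q)$ are bisimilar states of $\hat P$ and $\tilde P$.
\QEDA

\section{FROM THE MODULAR EDIT STRUCTURE TO SUPERVISOR SYNTHESIS}
\label{sec:sup}

The supervisor $\mathcal S$ tracks the current state of $P$ by running the
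automata $O_i$ and $D_i$ separately. It enables a decision leading to $p'$
exactly when $\psi(\alpha(p'))\in\tilde W$. Evaluating $\psi$ takes one table
lookup per node of the tree. If $\psi(\alpha(p^0))\notin\tilde W$, then
$\mathcal S$ is empty and accepts no string.

\begin{theorem}\label{thm:main}
For every modular system as in Section~\ref{sec:pre}, every weak or strict
constraint and every tree, the following hold.
\begin{enumerate}
\item An edit function is valid if and only if $\mathcal S$ accepts all its
runs.
\item Every string accepted by $\mathcal S$ is a prefix of a run of a valid
edit function. In particular, $\mathcal S$ is nonempty if and only if a valid
edit function exists.
\item If $\mathcal S$ is nonempty, a valid edit function can be executed in
time, per system event, polynomial in the size of the Modular Edit Structure.
\end{enumerate}
\end{theorem}

\emph{Proof:} By Propositions~\ref{prop:mode} and~\ref{prop:tree}, $p\in W$
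exactly when $\psi(\alpha(p))\in\tilde W$. So $\mathcal S$ accepts exactly the
labels of the paths from $p^0$ inside $W$. Lemma~\ref{lem:mono} gives 1) and
2).

For 3), let $p\in W$ be unmarked. Compute a shortest response from
$\psi(\alpha(p))$ ending in $\tilde W$, and lift its transitions down the tree
one at a time. At a node, a transition of the quotient is matched by a
transition of the current state before quotienting. At an inner node, that
transition consists of a transition of one or both children, which are lifted
in turn. The result is a response from $\alpha(p)$ ending in $\hat W$. Realize
it as in the first part of the proof of Proposition~\ref{prop:mode}, using
shortest local paths. The realized response ends in $W$. All searches take
place in the stored automata, so the time is polynomial. \QEDA

Theorem~\ref{thm:main} provides the soundness guarantee
of~\cite[Thm.~8]{mjl} together with its converse, which fails for CA-AES by
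Example~\ref{ex:loss}. We next bound the size of the structure.

\begin{theorem}\label{thm:poly}
There is a number $r=r(k,g,\mu)$ such that, for either constraint and every
tree, each $H_\nu$ has at most $(n+1)^r$ states. For fixed $k$, $g$ and $\mu$,
Algorithm MA-AES therefore runs in time polynomial in the total size of the
$O_i$ and $D_i$.
\end{theorem}

\emph{Proof:} We first bound the length of a simple path of $T_i$. Modes are
strongly connected, so the values of $[\xi]$ along the path are all visited by
one path of $O_i$. Thus $[\xi]$ takes at most $\mu$ values, and so does $\eta$.

Every $\keep$ leads to a state determined by $[\xi]$ and $\eta$, so there are
at most $\mu^2$ of them. Under the weak constraint the same argument bounds the
erasures. Under the strict constraint, a stretch without $\keep$ has at most
$k$ erasures. A stretch without $\keep$ or $\erase$ has at most one transition
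$\sigma^?$. Consecutive insertions change only $\eta$, so there are fewer than
$\mu$ in a row. Hence simple paths have length at most some
$\ell=\ell(k,\mu)$.

After its local events are hidden, $T_i$ uses at most $2g+4$ labels. Define the
\emph{description} of a simple path $q_0\dots q_j$ by downward recursion on
$j$. It is a set containing one pair for each transition $q_j\tr{a}q'$. If
$q'=q_l$ for some $l\le j$, the pair is $(a,l)$. Otherwise it consists of $a$
and the description of $q_0\dots q_jq'$. Since $j\le\ell$, the number of
descriptions is bounded in terms of $\ell$ and $g$.

Relate the end states of two simple paths of equal length, possibly in
different modules, if all their corresponding prefixes have equal descriptions.
This is a bisimulation. Indeed, a pair $(a,l)$ leads on both sides to the ends
of related prefixes, and any other pair leads to the ends of related
extensions.

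The \emph{type} of a state $q$ of $T_i$ consists of the set of shared events in
$\Sigma_i$ and the description of the one-state path $q$. Let $r$ bound the
number of types. States of equal type are bisimilar, and their modules
synchronize on the same labels. Composition is commutative and associative up
to isomorphism. Hence two states of $T_\nu$ are bisimilar if each type occurs
equally often among their coordinates.

By Proposition~\ref{prop:tree}, $H_\nu$ has at most $(n+1)^r$ states. The
products in step 2 have at most $(n+1)^{2r}$ states, and $T_i$ is polynomial in
the size of $O_i$ and $D_i$. Every step takes polynomial time. \QEDA

\begin{example}
Take $n$ copies of $G_1$ from Example~\ref{ex:loss}, with private copies of $a$
and a common $b$. The monolithic observer has $2^n+1$ states, while $g\le1$ and
$\mu=2$. Theorem~\ref{thm:poly} still applies if every state is expanded into
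an arbitrarily large mode, which may differ from one copy to another.
\end{example}

\begin{remark}
For deterministic components, $O_i$ is $G_i$ and $D_i$ is a subautomaton of it,
so the bound is polynomial in the input. For nondeterministic components the
local observers must still be built. The value of $r$ in the proof is a tower
of exponentials, although the number of types that actually occur suffices.
\end{remark}

\section{LIMITS OF COMPLETE SYNTHESIS}\label{sec:limits}

\emph{Enforceability} is the problem of deciding whether a given modular system
has a valid edit function. The constraint and its bound $k$ are fixed. All
components constructed below are deterministic.

For automata $A$ and $B$, the component $A\oplus B$ has a new initial state.
From it, the event $\zero$ leads to the initial state of $A$, and the string
$\one\zero$ leads through a new state to the initial state of $B$. The secret
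states are those of $A$. Thus the system may run in $A$, while the output must
run in $B$.

We use two classical results. EXPTIME equals alternating polynomial
space~\cite{cks}. Truth of quantified Boolean formulas in prenex 3-CNF is
PSPACE-complete~\cite{sm}.

\subsection{Two or More Shared Events}

\begin{theorem}\label{thm:exp}
For every weak or strict constraint, enforceability is in EXPTIME. It is
EXPTIME-hard for deterministic components in each of the following cases:
\begin{enumerate}
\item[(a)] the number of states of each component, and hence the mode height,
is bounded by a constant depending only on $k$;
\item[(b)] there are two shared events.
\end{enumerate}
\end{theorem}

\emph{Proof:} The plant $P$ has at most $4^{\sum_i|Q_i|}(|\Sigma|+1)(k+1)$
states, which gives the upper bound.

By~\cite{cks} and padding, some fixed linear-space machine of the following
form has an EXPTIME-hard acceptance problem. In each step an opponent picks a
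bit $b$, a protagonist picks a bit $a$, and these bits determine the move. An
input is accepted exactly when the protagonist can avoid the rejecting state
for $R=2^m-1$ steps, where $m$ is linear in the input length.

\emph{Construction.} We use \emph{clock letters} $v=(b,j)$ with $1\le j\le m$,
and \emph{move letters} $u$. A move letter lists a head position, a control
state, a scanned symbol and two bits $b,a$.

For each $i\le m$, a counter automaton holds a bit, initially $0$. On $(b,j)$
it does nothing if $j<i$, requires and makes the change $0\to1$ if $j=i$, and
requires and makes the change $1\to0$ if $j>i$. It ignores move letters.
Together these automata admit exactly $R$ clock letters, with a unique $j$ each
time.

For each tape cell, a cell automaton holds the symbol of that cell and, if the
head is there, the control state. It ignores clock letters and updates its
contents on move letters. It disables a move letter naming its position if the
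letter disagrees with its contents or leads to rejection.

In case (a), each letter is a shared event, and we put $\lambda=1$. In case
(b), letters are distinct words of a common logarithmic length $\lambda$ over
$\{\zero,\one\}$. Each automaton then reads $\lambda-1$ events freely and makes
its transition, if defined, on the last one.

The components are $C\oplus C$ for each counter automaton $C$, $U\oplus C$ for
each cell automaton $C$, and a master. Here $U$ is a single state with all
self-loops. The events $\zero,\one$ and all letters are common to all
components. The master also has local events $z,d_0,d_1$. Its non-secret part
generates the set $N$ of prefixes of
\[
\one\zero\,(v\,u\,d_b)^*,
\]
where $v$, $u$ and $d_b$ carry the same bit $b$ within each \emph{round}.

Call the initial $\one$ and the events of the letters $u$ \emph{free}, and all
other occurrences \emph{forced}. Let $\pi$ replace a forced event $\sigma$ by
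$z^k\sigma$. It replaces a free event by $z^k$ under the weak constraint and
deletes it under the strict one. A secret branch of the master generates the
nonempty prefixes of the strings in $\pi(N)$. This branch starts with $z$ or
$\zero$, so the master is deterministic. The construction is polynomial, and in
case (a) every component has $O(k+1)$ states.

The complete rounds of a safe string describe a computation that avoids
rejection. There are at most $R$ of them, so a safe string has length at most
\[
\Lambda=2+R(2\lambda+1)+\lambda-1 .
\]

\emph{Suppose the input is accepted.} If the system starts with $\one$, it
never meets a secret state, and the edit function keeps everything. Otherwise
it erases each $z$, keeps all other events, and inserts the free events,
choosing each $u$ by the protagonist's strategy. Under the strict constraint it
inserts them just before the next forced event. Under the weak constraint it
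inserts each one just after the block $z^k$ that stands for it. The constraint
is met. The output is safe because the counters read the same clock letters as
in the system, and the computation avoids rejection.

\emph{Suppose $f$ is valid.} For any bits $b_1,\dots,b_R$, the system can
produce $\pi(s)z^k$, where $s\in N$ has length $\Lambda$ and carries these
bits. The event $z$ occurs in no safe string, so it is always erased. We claim
that every other event is kept. Under the strict constraint, each of them
follows $k$ erasures. Under the weak constraint, at most $\Lambda$ output
events permit at most $k(\Lambda+1)$ erasures, and this is exactly the number
of occurrences of $z$.

So all $R$ events $d_{b_t}$ are kept. A safe string has at most $R$ such
events, so none is inserted. The $t$-th move letter of the output therefore
carries $b_t$, and it is output before $b_{t+1}$ is revealed. These letters
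define a strategy that avoids rejection for $R$ steps. \QEDA

Since $\mathrm{P}\ne\mathrm{EXPTIME}$, no complete method runs in polynomial
time on either class. This conclusion needs no unproved assumption.

\subsection{At Most One Shared Event}

\begin{theorem}\label{thm:pspace}
For deterministic components, the following hold.
\begin{enumerate}
\item[(a)] With at most one shared event, enforceability is in PSPACE for every
weak or strict constraint.
\item[(b)] For $k=0$, it is in P with no shared event and PSPACE-hard with one.
\item[(c)] For the strict constraint with any $k\ge1$, it is PSPACE-hard with
no shared event.
\end{enumerate}
\end{theorem}

\emph{Proof of (a):} Let $M=\sum_i|Q_i|$. We first show that a path of $D$
meets at most $(M+1)^2$ strongly connected components (SCCs). Cut the path at
the at most $M$ transitions where some $D_i$ changes its own SCC. In a piece
with only local events, each change of SCC in $D$ makes some $D_i$ leave a mode
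for the rest of the piece. This happens at most $M$ times.

Now let a piece contain the shared event $t\ge1$ times. In each owner, extend
the projection of the piece to a closed walk, with $t_i\ge t$ occurrences of
that event. Let $t^*$ be a common multiple of the $t_i$. By completing and
repeating its walk, each owner can return to its starting state with exactly
$t^*-t$ further occurrences. These returns can be synchronized, and the other
components return on their own. So the piece lies in one SCC of $D$, and the
bound follows.

To decide whether $(x,y,\bot,c)\in W$, let $C$ be the SCC of $y$. Form a graph
on the pairs $(x,c)$ and a sink. For each transition $x\tr{\sigma}x'$, consider
the responses from $(x',y,\sigma,c)$.
\begin{itemize}
\item If one leaves $C$ and ends in $W$, draw no edge.
\item Otherwise, if one stays in $C$, draw an edge from $(x,c)$ to $(x',c')$,
where $c'$ is the least final count of such a response.
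\item Otherwise, draw an edge from $(x,c)$ to the sink.
\end{itemize}
By Lemma~\ref{lem:mon}(a), the property $(x,y,\bot,c)\in W$ is preserved along
edges, and it excludes an edge to the sink. Conversely, take the states
$(x,y',\bot,c')$ with $y'\in C$ and $c'\le c$, over all $(x,c)$ that cannot
reach the sink. Together with their successors and $W$, they form a closed set,
since a response may begin by inserting a path to $y$. So $(x,y,\bot,c)\in W$
exactly when $(x,c)$ cannot reach the sink.

Reachability in this graph and in $P$ takes polynomial space by Savitch's
algorithm~\cite{savitch}, apart from recursive calls for SCCs below $C$. The
recursion depth is at most $(M+1)^2$. \QEDA

\emph{Proof of (b):} With no shared event, valid insertion functions for the
components can be used side by side. Conversely, a valid global one yields one
for $G_i$ by restricting its inputs to $\Sigma_i^*$ and projecting its outputs.
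Each component is tested in polynomial time by Lemma~\ref{lem:mono}.

For hardness, take a quantified formula with variables $v_1,\dots,v_m$, in this
order, and let $p_i$ be the $i$-th prime. There is one component for each
variable and one for each clause. All events except $t$ are private to a
component.

Each component has two branches from its non-secret initial state. The secret
branch generates the nonempty prefixes of $t^ia_i^bt^{m+1-i}\mathit{end}$, with
$b\in\{0,1\}$, for the variable $v_i$. For a clause it generates those of
$t^{m+1}\mathit{end}$. The non-secret branch starts with $\#t^{m+2}$ and then
behaves as follows.
\begin{itemize}
\item The component of $v_i$ counts further events $t$ modulo $p_i$ and can
store one bit, once. If $v_i$ is universal, $a_i^b$ stores $b$. If it is
existential, an event $w_i^b$ stores $b$, after which $a_i^0,a_i^1$ are
self-loops. The event $\mathit{end}$ is enabled when the residue equals the
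stored bit.
\item The component of a clause counts modulo the primes of its variables. It
enables $\mathit{end}$ when some residue is a bit that satisfies the
corresponding literal.
\end{itemize}
No transition follows $\mathit{end}$.

Suppose the formula is true. The edit function keeps every event. If all
components execute $\#$ before the first $t$, no insertion is needed. Otherwise
it inserts the missing events $\#$ and $t^{m+2}$ before the first $t$. The
system produces at most $m+1$ events $t$, so components on their non-secret
branch produce nothing else. The remaining events $a_i^b$ arrive in order of
$i$, and all events $\mathit{end}$ follow the last $t$.

The edit function follows a satisfying strategy, giving the value $0$ to absent
universal variables. It inserts $w_i^{b'}$ before $a_i^b$ when $v_i$ is
existential with value $b'$. Before the first $\mathit{end}$, it inserts events
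$t$ until the count modulo each $p_i$ is the value of $v_i$. This is possible
by the Chinese remainder theorem, and it enables every $\mathit{end}$ that the
system can produce.

Suppose the formula is false and $f$ is valid. Let the system use only secret
branches. Once $a_i^b$ is kept, a bit is stored for $v_i$, and it equals $b$ if
$v_i$ is universal. The system can thus follow a falsifying strategy. It then
produces every $\mathit{end}$. No $t$ can be output after an $\mathit{end}$, so
all of them are output at the same count. The stored bits then satisfy every
clause, a contradiction. \QEDA

In the last reduction, the components can interact only through the erasure
count. An erasure in one component lets the system force a $\keep$ in another.
We use this to move tokens between components.

\emph{Proof of (c):} Take a quantified formula with variables $v_1,\dots,v_m$,
in this order, and clauses $C_1,\dots,C_q$, where $m\ge2$ and $q\ge1$. We build
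a system that is enforceable exactly when the formula is false. This suffices
because PSPACE is closed under complement. Put $J=m+q$ and $H=m^2(J+1)$.

\emph{Buckets.} For $1\le i\le m$, bucket $i$ has a \emph{level}
$h_i\in\{0,\dots,H\}$ and a \emph{stage} in $\{0,\dots,J-1\}$. From stage $i$
on, it also stores a value of $v_i$. Its \emph{credit} $\kappa_i$ in stage $j$
is $m(j+2)$ if $j\ge m$ and the stored value satisfies $C_{j-m+1}$. Otherwise
it is $m(j+1)$. Credit never decreases with the stage, and
$\sum_i\kappa_i\le H$. Initially the stage is $0$ and $h_i=\kappa_i=m$. Define
the thresholds
\[
\theta_j=\begin{cases}m^2(j+1)-m+1&\text{if }j<m,\\
m^2(j+1)+1&\text{if }j\ge m.\end{cases}
\]
There are three operations.
\begin{itemize}
\item \emph{Up} adds $1$ to a positive level and leaves level $0$ unchanged.
\item \emph{Down} subtracts $1$ from the level.
\item \emph{Claim$(b,b')$} in stage $j$ does nothing if $h_i<\theta_j$.
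Otherwise it moves to stage $j+1$ and adds the increase in credit to the level.
If $j+1=i$, it stores $b$ for an existential and $b'$ for a universal $v_i$.
\end{itemize}
An operation is impossible if it would take the level or the stage out of
range.

\emph{Components.} Bucket $i$ is represented by $A_i\oplus B_i$, with private
copies of all events, including $\zero$ and $\one$. Put $R=mH(J+2)$. The
automaton $A_i$ makes up to $R$ \emph{moves} from $\{\mathit{up},a^0,a^1\}$.
After $t\ge1$ moves, the last being $\omega$, it has a self-loop
$s_{t,\omega}$.

The automaton $B_i$ holds the state of the bucket, the number $t\le R$ of
operations performed and a record $\omega$ of the last one. It has the same
self-loop $s_{t,\omega}$. The events $\mathit{up}$ and $\mathit{down}$ perform
Up and Down, and both record $\omega=\mathit{up}$. The string $w^{b'}a^b$
performs Claim$(b,b')$ through an intermediate state and records $\omega=a^b$.

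One more component $A\oplus B$, also with private events, has $A$ generate the
prefixes of $z^{k-1}$, while $B$ has no transitions. The whole system has
polynomial size.

\emph{Suppose the formula is false.} In a component that starts with $\one$,
the edit function keeps everything, and we regard its bucket as staying in the
initial state. In the other components it acts as follows. It inserts $\one$
before $\zero$, inserts some $w^{b'}$ before each $a^b$, and erases each $z$.
It keeps all other events, except that it handles $\mathit{up}$ with one global
flag $\phi$, initially $0$. If $\phi=0$ and the level is positive, it inserts
$\mathit{down}$, erases $\mathit{up}$ and sets $\phi=1$. Otherwise it keeps
$\mathit{up}$ and sets $\phi=0$.

There is a $\keep$ between any two erased events $\mathit{up}$, and $z$ occurs
at most $k-1$ times. So the constraint is met. The rules preserve
\[
\textstyle\phi+\sum_ih_i\le\sum_i\kappa_i ,
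\]
so all levels stay in range.

Consider the first time that a claim meets the threshold $\theta_j$ in stage
$j$. All buckets are then in stages at most $j$, and
$\sum_i\kappa_i\ge\theta_j$. If $j<m$, this forces all buckets to be in stage
$j$. Hence the variables are stored in order, and the edit function can choose
the bits $b'$ by a falsifying strategy.

If $j\ge m$, some credit exceeds $m(j+1)$, so a stored value satisfies
$C_{j-m+1}$. Meeting the threshold in stage $J-1$ would therefore require the
stored values to satisfy every clause, which the strategy prevents. All
operations are thus possible, and the edit function is valid.

\emph{Suppose the formula is true and $f$ is valid.} The system starts with
$\zero$ in every component. After its $t$-th move $\omega$ in a bucket, it can
\emph{synchronize} that bucket by repeating $s_{t,\omega}$ until it is kept.
This takes at most $k+1$ attempts. At that moment $B_i$ has performed exactly
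$t$ operations, the last recorded as $\omega$.

The system synchronizes after each move, before the next move in the same
bucket. Each move therefore corresponds to exactly one operation, whenever its
events were output. A move $a^b$ yields Claim$(b,b')$ for some $b'$. A move
$\mathit{up}$ yields Up or Down, and it yields Up if it was kept.

A \emph{transfer} from bucket $i'$ to bucket $i\ne i'$ requires $h_{i'}\ge2$.
The system produces $\mathit{up}$ in $i'$. If this is erased, it immediately
produces $\mathit{up}$ in $i$. The second event must be kept, since otherwise
$z^{k-1}$ would complete $k+1$ erasures. The buckets used are then
synchronized. Provided $h_i\ge1$, a transfer either increases the sum of the
levels or moves one unit from $i'$ to $i$.

For $j=0,\dots,J-1$ and, within each $j$, for $i=1,\dots,m$, the system
transfers to bucket $i$ until $h_i\ge\theta_j$. It then makes a claim in that
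bucket and synchronizes. Variables are stored in order, so it can choose the
bits $b$ by a satisfying strategy. Throughout, all levels are positive and
their sum is at least the sum of the credits.

While $h_i<\theta_j$, a source is available. Otherwise all other levels equal
$1$, and $h_i\ge\sum_l\kappa_l-m+1$. All buckets are in stage $j$ or $j+1$, so
every credit is at least $m(j+1)$. If $j\ge m$, the clause $C_{j-m+1}$ is
satisfied, so some credit is at least $m(j+2)$. In both cases
$h_i\ge\theta_j$, a contradiction.

At most $mH$ transfers increase the sum of the levels, and there are at most
$H$ others for each pair $(j,i)$. Each bucket receives at most $J$ claims, so
$R$ moves per bucket suffice. The system thus reaches a claim that meets the
threshold in stage $J-1$. This operation is impossible, so the synchronization
after it cannot succeed. This contradicts the validity of $f$. \QEDA

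Theorems~\ref{thm:main}--\ref{thm:pspace} give all entries of Table~\ref{tab}.

\section{CONCLUSION}\label{sec:concl}

We have shown that edit functions for modular systems can be synthesized
compositionally without losing any solution. The method is polynomial in the
local observers when the erasure bound, the number of shared events and the
mode height are fixed. For deterministic components and the strict constraint,
the complexity is determined for every number of shared events. For the weak
constraint with at most one shared event and unbounded mode height, we have
proved only membership in PSPACE. We also leave open whether the degree of the
polynomial in Theorem~\ref{thm:poly} can be made independent of the three
parameters.

\end{document}
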